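# Is there an alternative to the *m* out of *n* bootstrap for Student's statistic under heavy tails?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$ out of $n$ bootstrap is consistent for Student's statistic when the data are attracted to a stable law of index $1<\alpha<2$. We ask which other weighted bootstraps share this property. We allow all non-negative exchangeable weights, independent of the data, whose maximum tends to zero. The statistic has the usual normalization, and its mean and variance are both computed from the weighted empirical measure. We give a necessary and sufficient condition for consistency at any one such population. The condition forces the weights to be asymptotically uniform, in total variation, on a random subsample of size $o(n)$. In particular, the Bayesian $m$ out of $n$ bootstrap is inconsistent for this statistic whenever $m\to\infty$. When also $m=o(n)$, we find its limit law in closed form, and its second moment is at most $\alpha/2$ times the correct one. A related result is proved for a bivariate mean with two tail indices.

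*MSC:* primary 62G09, 60F05; secondary 60E07, 62G32

*Keywords:* Weighted bootstrap; Bayesian bootstrap; Sub-sampling; Self-normalized sum; Stable law

## 1. Introduction

The bootstrap of Efron (1979) can be viewed as a rule for putting random weights on the data. Given i.i.d. observations $X_1,\ldots,X_n$ with empirical measure $\hat P$, one recomputes a statistic at

$$P_W=\sum_{i=1}^n W_i\delta_{X_i},$$

where $(nW_1,\ldots,nW_n)$ is multinomial. Dirichlet weights give the Bayesian bootstrap of Rubin (1981). When the variance is finite, the choice matters little to first order. Mason and Newton (1992) and Praestgaard and Wellner (1993) proved consistency for large classes of exchangeable weights.

For data attracted to a non-normal stable law, Efron's method fails because of the largest observations (Athreya, 1987; Knight, 1989; Hall, 1990). The standard remedy is to draw only $m=o(n)$ points. It is particularly useful for Student's statistic, where no knowledge of the tail index is needed. See Arcones and Giné (1989), Politis and Romano (1994), Hall and LePage (1996) and Romano and Wolf (1999).

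Ishwaran, James and Zarepour (2009) proposed a continuous alternative that keeps every observation. They take Dirichlet$(m/n,\ldots,m/n)$ weights, and their general algorithm evaluates the statistic at $P_W$. They proved consistency for the mean with a scale factor depending on the tail index. To remove that factor, they divided by $(\sum W_i^2X_i^2)^{1/2}$. This is not the standard deviation of $P_W$, which is what the general algorithm would use for Student's statistic. Does the algorithm itself work for that statistic? If it does not, can other weights do better?

In this paper we answer both questions for tail indices $1<\alpha<2$. Theorem 3.1 characterizes consistency among all non-negative exchangeable weights that are independent of the data and have a vanishing maximum, under the usual normalization. Consistency at a single heavy-tailed population forces $P_W$ to be asymptotically the empirical measure of a subsample. Theorem 5.1 gives the limit law under Dirichlet weights with $m\to\infty$ and $m=o(n)$. Theorem 5.2 finds a similar obstruction without studentization, for weights with a limiting distribution and a bivariate mean whose coordinates have different tail indices and dependent extremes.

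The closest earlier work is that of del Barrio and Matrán (2000), Janssen and Pauls (2003) and del Barrio et al. (2009), who study limit laws of linear statistics under general weights. For Student's statistic with a normal limit, see Mason and Shao (2001) and Csörgő et al. (2014). To our knowledge, no characterization of the weights was available for Student's statistic with a non-normal limit.

## 2. Weighted analogues of the bootstrap-*t*

Throughout, $W=(W_1,\ldots,W_n)$ is exchangeable, non-negative, sums to one, and is independent of $X=(X_1,\ldots,X_n)$. Its law may depend on $n$ in any way. Define

$$M=\Big(\sum_i W_i^2\Big)^{-1},\qquad \kappa^2=\sum_i\Big(W_i-\frac1n\Big)^2=\frac1M-\frac1n .$$

We call $M$ the effective size. It equals $m$ for uniform weights on $m$ points. Note that $\max_iW_i\to0$ if and only if $M\to\infty$.

Let $\bar X_W=\sum W_iX_i$, and let $\sigma(P)$ be the standard deviation of $P$. Student's statistic and its weighted version are

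$$T_n=\frac{\sqrt n(\bar X-EX_1)}{\sigma(\hat P)},\qquad T^*=\frac{\bar X_W-\bar X}{\kappa\,\sigma(P_W)}.\tag{2.1}$$

A ratio with zero denominator is set to zero. The factor $\kappa$ is the usual one: given $W$, the numerator has variance $\kappa^2\operatorname{Var}X_1$ when this is finite.

Suppose that $T_n\to_d T$ under the population $F$. The weights are *consistent at $F$* if

$$E\{f(T^*)\mid X\}\xrightarrow{P}Ef(T)$$

for every bounded continuous $f$.

It is convenient to put

$$u_i=MW_i,\qquad \rho_n=\sum_iW_i\delta_{u_i}.$$

Then

$$\sum_i u_i=\sum_i u_i^2=M,\qquad \max_iu_i\le\sqrt M .\tag{2.2}$$

Thus $\rho_n$ is a probability measure with mean one. It equals $\delta_1$ exactly when the weights are uniform on a subset.

A *profile* is a non-random probability vector $w$. We write $E_w$ for expectation when $W$ is a uniformly random permutation of $w$. Every exchangeable scheme is a mixture of these.

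## 3. Consistency under regularly varying tails

Let $H(x)=P(|X_1|>x)$. We assume that

$$H(x)=x^{-\alpha}L(x),\quad 1<\alpha<2,\qquad \frac{P(X_1>x)}{H(x)}\to p\in[0,1],\tag{3.1}$$

where $L$ is slowly varying. Put $\gamma=\alpha/2$ and $a_t=\inf\{x\ge1:H(x)\le1/t\}$. Then $tH(a_t)\to1$, and $a_t$ is regularly varying with index $1/\alpha$. Under (3.1), $T_n$ converges in distribution to a limit $T$ (Logan et al., 1973).

Define

$$A_n=\sum_{i:W_i>0}H\big(a_M/\sqrt{u_i}\big).$$

If $L$ tends to a positive constant and $M\to\infty$, then

$$A_n\sim\Big(\sum_iW_i^{2}\Big)^{1-\alpha/2}\sum_iW_i^{\alpha/2}.\tag{3.2}$$

**Theorem 3.1.** *Let $F$ satisfy (3.1), and suppose that $\max_iW_i\xrightarrow{P}0$. The weights are consistent at $F$ if and only if*

$$M/n\xrightarrow{P}0\qquad\text{and}\qquad A_n\xrightarrow{P}1.\tag{3.3}$$

*In that case the set $I=\{i:u_i>1/2\}$ satisfies $|I|/M\xrightarrow{P}1$ and*

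$$\sum_{i=1}^n\Big|W_i-\frac{1_I(i)}{|I|}\Big|\xrightarrow{P}0.\tag{3.4}$$

The proof is in Section 4. By exchangeability, $I$ is a simple random sample given its size. Hence (3.4) says that $P_W$ is within $o_P(1)$, in total variation, of the empirical measure of a subsample.

### 3.1. The condition on the largest weight

The assumption on $\max_iW_i$ holds for every scheme that works for a fair coin.

**Proposition 3.1.** *If the weights are consistent when $P(X_1=\pm1)=1/2$, then $\max_iW_i\xrightarrow{P}0$.*

**Proof.** Here $T^*\to_dN(0,1)$, so the probability of a zero denominator tends to zero. Let $Y=(\bar X_W-\bar X)/\kappa$. Then $EY^2\to1$ and $EY^4\le3$. With probability tending to one, $Y^2=T^{*2}(1-\bar X_W^2)$.

By uniform integrability, any subsequential limit $(Z,Z')$ of $(T^*,\bar X_W)$ satisfies $EZ^2(1-Z'^2)=1$. Since $Z$ is standard normal, $Z'=0$. Therefore $E(1/M)=E\bar X_W^2\to0$. □

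## 4. Limit laws for the weighted statistic

The statistics (2.1) are location invariant. Replacing $X_1$ by $X_1-EX_1$ changes $H$ by a factor tending to one, and so changes $A_n$ by such a factor when $M\to\infty$. We may therefore take $EX_1=0$. Let

$$\mu(dx)=\alpha\{p1_{x>0}+(1-p)1_{x<0}\}|x|^{-\alpha-1}dx,\qquad K(s,r)=\int(1-e^{isx-rx^2}+isx)\,\mu(dx).$$

Let $q$ be a probability measure on $[0,\infty)$ with finite mean. Take Poisson points $x_j$ with intensity $\mu$, and independent marks $v_j\ge0$ with $v_j^2\sim q$. Let $S_q$ be the centered sum of the $v_jx_j$, and let $V=\sum x_j^2$. Then

$$Ee^{isS_q-rV}=\exp\Big\{-\int K(s\sqrt u,r)\,q(du)\Big\},\qquad s\in\mathbb R,\ r\ge0.\tag{4.1}$$

Put $T_q=S_q/\sqrt V$. The sampling limit is $T=T_{\delta_1}$.

We first find all limits for profiles with $M\to\infty$ and $M=o(n)$. The lemmas also apply along subsequences.

**Lemma 4.1.** *Consider profiles with $M\to\infty$, $M/n\to0$, $\rho_n\to\rho$ weakly on $[0,\infty)$, and $A_n\to A\in[0,\infty]$. Put $B=\int u^{\gamma-1}\rho(du)$, with $0^{\gamma-1}=\infty$.*

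(a) *We have $A\ge B\ge1$, and $B=1$ only if $\rho=\delta_1$.*

(b) *Unconditionally, $T^*\to_dT_q$. Here $q=\delta_0$ if $A=\infty$, and otherwise*

$$q(du)=A^{-1}\{u^{\gamma-1}\rho(du)+(A-B)\delta_0(du)\}.$$

(c) *If $A=B<\infty$, then $E_w\{f(T^*)\mid X\}\xrightarrow{P}Ef(T_q)$ for every bounded continuous $f$.*

**Proof.** Let $\psi(x)=\min(x^2,|x|)$. Karamata's theorem (Bingham et al., 1987) gives $E\psi(X_1/y)\le CH(y)$ for large $y$. It also gives

$$H(y)^{-1}E\big(1-e^{isX_1/y-rX_1^2/y^2}\big)\to K(s,r)\qquad(y\to\infty),\tag{4.2}$$

locally uniformly in $(s,r)$.

Fix $0<\epsilon<\min(\alpha-1,2-\alpha)$. Since $a_M/\sqrt M\to\infty$, Potter's bounds show that, for large $n$ and all $0<z\le\sqrt M$,

$$\tfrac12\min(z^{\alpha-\epsilon},z^{\alpha+\epsilon})\le MH(a_M/z)\le2\max(z^{\alpha-\epsilon},z^{\alpha+\epsilon}).\tag{4.3}$$

With (2.2), this yields, for $\delta\le1\le R$,

$$\sum_{0<u_i\le\delta}H(a_M/u_i)\le2\delta^{\alpha-1-\epsilon},\qquad \sum_{u_i>R}H(a_M/u_i)\le2R^{\alpha-2+\epsilon}.\tag{4.4}$$

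(a) For $u_i>0$ put $y_i=a_M/\sqrt{u_i}$, and let $\lambda_n=\sum H(y_i)\delta_{u_i}$. This measure has mass $A_n$. Its density with respect to $\rho_n$ is $MH(a_M/\sqrt u)/u$, which tends to $u^{\gamma-1}$ uniformly on compact subsets of $(0,\infty)$.

By (4.3), the density is at least $\frac12u^{\gamma-1+\epsilon/2}$ for $u\le1$. Hence $\rho\{0\}>0$ implies $A=\infty$, and $A\ge B$ in all cases. Since $\int u\,d\rho\le1$, Jensen's inequality gives $B\ge1$, with equality only for $\rho=\delta_1$.

The density is at most $2$ for $u\ge1$, so $\lambda_n(R,\infty)\le2/R$. It follows that $\lambda_n\to Aq$ weakly when $A<\infty$.

(b) Put $N=\sum u_iX_i/a_M$ and $D=\sum u_iX_i^2/a_M^2$. Then

$$T^*=\frac{N-M\bar X/a_M}{\sqrt{1-M/n}\,\sqrt{D-N^2/M}}.\tag{4.5}$$

We have $\bar X=O_P(a_n/n)$, and $a_t/t$ is regularly varying with negative index. Thus $M\bar X/a_M\xrightarrow{P}0$.

For independent centered variables $Y_i$, splitting each at $|Y_i|=1$ gives

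$$E\Big|\sum Y_i\Big|\le\sqrt\Sigma+2\Sigma,\qquad \Sigma=\sum E\psi(Y_i).\tag{4.6}$$

By (4.4) and (4.6), $N$ is bounded in $L^1$. Moreover, its terms with $u_i\le\delta$ or $u_i>R$ have a sum that is uniformly small in $L^1$ as $\delta\to0$ and $R\to\infty$.

The variable $D$ is at least the number of $i$ with $|X_i|>y_i$. This number has mean $A_n$ and variance at most $A_n$. If $A=\infty$, then $D\xrightarrow{P}\infty$ and $T^*\xrightarrow{P}0$, as claimed.

Suppose that $A<\infty$. Write $Ee^{isN-rD}=\prod(1-\beta_i)$, with one factor for each positive weight of the profile. Since $EX_1=0$,

$$|\beta_i|\le C_{s,r}\{H(a_M/u_i)+H(y_i)\}.$$

Thus $\max|\beta_i|\to0$, the sum $\sum|\beta_i|$ is bounded, and the terms with $u_i>R$ contribute uniformly little for large $R$. Applying (4.2) to the others gives

$$Ee^{isN-rD}\to\exp\Big\{-A\int K(s\sqrt u,r)\,q(du)\Big\}.$$

Since $K(zs,z^2r)=z^\alpha K(s,r)$, we obtain $(N,D)\to_d(A^{1/\alpha}S_q,A^{2/\alpha}V)$. Now use (4.5) and $V>0$.

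(c) We use the U-statistic argument of Politis and Romano (1994). Let $(N^\delta,D^\delta)$ retain only the terms with $u_i>\delta$. There are at most $M/\delta$ of these. For bounded Lipschitz $g$, the quantity $E_w\{g(N^\delta,D^\delta)\mid X\}$ is a U-statistic of order at most $M/\delta$. Its variance is at most $\|g\|_\infty^2M/(\delta n)\to0$ (Hoeffding, 1948).

We have already bounded $N-N^\delta$. Also,

$$E\min(1,D-D^\delta)\le C\lambda_n[0,\delta].$$

The limit superior of this bound tends to zero with $\delta$, because $q\{0\}=0$. So the convergence of $(N,D)$ holds conditionally on $X$, in probability, and (4.5) completes the proof. □

**Lemma 4.2.** *Let $v\ge0$ with $v^2\sim q$. Then*

$$ET_q^2=Ev^2+c\,(Ev)^2,\qquad c=\gamma(2p-1)^2\frac{\Gamma(1/2-\gamma)^2}{\Gamma(1-\gamma)^2}.\tag{4.7}$$

*In particular $ET^2=1+c$, and the limit in Lemma 4.1 satisfies $ET_q^2\le(1+c)/A$.*

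**Proof.** For $r>0$, differentiate (4.1) twice at $s=0$. This gives

$$E(S_q^2e^{-rV})=\Big\{Ev^2\,\gamma\Gamma(1-\gamma)r^{\gamma-1}+(Ev)^2(2p-1)^2\gamma^2\Gamma(\tfrac12-\gamma)^2r^{2\gamma-1}\Big\}e^{-\Gamma(1-\gamma)r^\gamma}.$$

Integration over $r>0$ yields (4.7). In Lemma 4.1 we have $(Ev)^2\le Ev^2=A^{-1}\int u^\gamma d\rho\le1/A$. □

These lemmas do not cover $M$ of order $n$. Nor can that case simply be treated separately, since a random scheme could mix two kinds of weights whose errors cancel. We deal with both difficulties by inserting large observations into the sample.

Fix $k$. Replace $X_1,\ldots,X_k$ by new independent draws from $F$ conditioned on

$$a_n<|x|\le(1+1/k)a_n.\tag{4.8}$$

Let $T^*_{(k)}$ be the weighted statistic computed from the modified sample.

**Lemma 4.3.**

(a) *If the weights are consistent at $F$, then $T^*_{(k)}\to_dT$ for each $k$.*

(b) *Under the assumptions of Lemma 4.1, $|T^*_{(k)}|\le|T^*|+o_P(1)$ for each $k$.*

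(c) *If $n/M$ is bounded in probability, then for every $R$,*

$$\limsup_{k\to\infty}\limsup_{n\to\infty}E\min(T_{(k)}^{*2},R)\le1.$$

*If in addition $p=1/2$, then for every real $t$,*

$$\liminf_{k\to\infty}\liminf_{n\to\infty}E\cos(tT^*_{(k)})\ge e^{-t^2/2}.$$

**Proof.** (a) Let $\Theta_n=|E\{f(T^*)\mid X\}-Ef(T)|$. This is a bounded symmetric function of the sample, and $E\Theta_n^2\to0$. Let $J$ count the original observations that satisfy (4.8). By symmetry, the expectation of $\Theta_n$ under the modified sample is

$$E\Big\{\Theta_n\binom Jk\Big\}\Big/E\binom Jk .$$

The variable $J$ is binomial, with mean tending to $1-(1+1/k)^{-\alpha}>0$. The ratio therefore tends to zero by the Cauchy–Schwarz inequality.

(b) Since $E_wu_i=M/n$, the replacement changes both $N$ and $M\bar X/a_M$ by $O_P\{Ma_n/(na_M)\}=o_P(1)$. With probability tending to one, $\max_{i\le k}|X_i|\le a_n$ in the original sample, and then the replacement does not decrease $D$. Both $N$ and $1/D$ are bounded in probability, so the claim follows from (4.5).

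(c) Put $Z_i=nW_i$ and $\xi_i=\sqrt n(W_i-1/n)/\kappa$. Then $\sum\xi_i=0$ and $\sum\xi_i^2\le n$. Writing $X_i$ now for the modified sample,

$$T^*_{(k)}=\frac{\sum\xi_iX_i}{\{\sum Z_iX_i^2-n^{-1}(\sum Z_iX_i)^2\}^{1/2}}.$$

Let $\Delta_i$ be the sign of $X_i$. By (4.8), $a_n^{-1}\sum_{i\le k}\xi_iX_i$ differs from $\sum_{i\le k}\xi_i\Delta_i$ by at most one in $L^1$. The sum $a_n^{-1}\sum_{i>k}\xi_iX_i$ is bounded in $L^1$, uniformly in $k$. This follows from (4.6), applied given $W$, and $\psi(\xi x)\le(\xi^2+|\xi|)\psi(x)$.

For the denominator, $EZ_i=1$ implies that $a_n^{-2}\sum_{i>k}Z_iX_i^2$ is bounded in probability, uniformly in $k$. It also implies

$$\frac{(\sum Z_iX_i)^2}{na_n^2}=O_P\Big(\frac n{a_n^2}+\frac{k^2}n\Big)=o_P(1).$$

Given the unordered weights, $k^{-1}\sum_{i\le k}Z_i$ has mean one and variance at most $n/(Mk)$. Combining these estimates gives, for every $\delta>0$,

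$$\lim_{k\to\infty}\limsup_{n\to\infty}P(|T^*_{(k)}-\Xi_{n,k}|>\delta)=0,\qquad \Xi_{n,k}=k^{-1/2}\sum_{i\le k}\xi_i\Delta_i .$$

The signs are i.i.d. and independent of the weights. Since $E\xi_1\xi_2\le0$, we have $E\Xi_{n,k}^2\le1$, which proves the first assertion.

If $p=1/2$, the signs are asymptotically fair. For fixed $k$, sampling $k$ indices with or without replacement differs by $o(1)$ in total variation. Hence, for $2k\ge t^2$,

$$E\cos(t\Xi_{n,k})=E\Big\{\frac1n\sum_{i=1}^n\cos\frac{t\xi_i}{\sqrt k}\Big\}^k+o(1)\ge\Big(1-\frac{t^2}{2k}\Big)^k+o(1).$$

This proves the second assertion. □

**Proof of Theorem 3.1.** *Sufficiency.* Consider first profiles with $M\to\infty$, $M/n\to0$ and $A_n\to1$. The measures $\rho_n$ are tight, so Lemma 4.1(a) gives $\rho_n\to\delta_1$. Part (c) then gives consistency. Moreover,

$$\sum_i\Big|W_i-\frac{1_I(i)}M\Big|=\int\big\{1_{u\le1/2}+|1-u^{-1}|1_{u>1/2}\big\}\rho_n(du)\to0.$$

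This implies $|I|/M\to1$ and (3.4).

For random weights, choose sets of profiles with probability tending to one on which the three assumed limits are uniform. The conclusions hold along every sequence of profiles from these sets. They therefore hold uniformly, and we can average over the profile.

*Necessity.* It suffices to prove (3.3) along any subsequence on which $M/n\to_d\zeta$ for some $\zeta\in[0,1]$. Put $\eta=P(\zeta>0)$, and define

$$\mathcal S_n=\{1/\epsilon_n\le M\le\epsilon_nn\},\qquad \mathcal D_n=\{M>\epsilon_nn\}.$$

Choose $\epsilon_n\downarrow0$ so slowly that $P(\mathcal S_n)\to1-\eta$ and $P(\mathcal D_n)\to\eta$. Conditioning on either event preserves exchangeability. If $\eta>0$, then $n/M$ is bounded in probability given $\mathcal D_n$.

Every sequence of profiles in $\mathcal S_n$ has a subsequence to which Lemma 4.1 applies. Lemmas 4.1, 4.2 and 4.3(b) therefore give, for fixed $k$ and $R$,

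$$A_n^{-1}\le1+o(1),\qquad E_w\min(T_{(k)}^{*2},R)\le(1+c)A_n^{-1}+o(1),\tag{4.9}$$

uniformly over these profiles.

By Lemma 4.3(a), $E\min(T_{(k)}^{*2},R)\to E\min(T^2,R)$. Use (4.9) on $\mathcal S_n$ and Lemma 4.3(c) on $\mathcal D_n$. Letting $n$, then $k$, then $R$ tend to infinity, we obtain

$$1+c\le(1+c)\liminf_nE(A_n^{-1};\mathcal S_n)+\eta.$$

In view of the first bound in (4.9), this forces

$$c\eta=0\qquad\text{and}\qquad(A_n-1)1_{\mathcal S_n}\xrightarrow{P}0.$$

It remains to show that $\eta=0$. Suppose that $\eta>0$, so that $c=0$ and $p=1/2$. If $\eta<1$, the weights conditioned on $\mathcal S_n$ are consistent by the sufficiency part. Subtracting their contribution shows that the weights conditioned on $\mathcal D_n$ are consistent. The latter is immediate if $\eta=1$. Parts (a) and (c) of Lemma 4.3 now give

$$E\cos(tT)\ge e^{-t^2/2}\quad\text{for all }t.\tag{4.10}$$

For $p=1/2$, however, $T=\sum\Delta_j\sqrt{Q_j}$, where $Q_j=x_j^2/V$ and the $\Delta_j$ are independent fair signs (LePage et al., 1981). Thus $ET^2=1$ and $ET^4=3-2E\sum Q_j^2<3$. This contradicts (4.10) for small $t\ne0$. □

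### 4.1. Remarks

1. Sampling $m$ points with replacement satisfies (3.3) when $m\to\infty$ and $m=o(n)$. If $C_i$ are the counts, then $\sum C_i(C_i-1)=O_P(m^2/n)=o_P(m)$. Hence $M/m\to1$ and $\rho_n\to\delta_1$ in probability. The positive $u_i$ stay away from zero, so $A=B=1$.

2. Condition (3.4) alone is not sufficient. Let $L$ tend to a positive constant, with $m$ as in the first remark. Spread mass $1-\epsilon_n$ uniformly over a random $m$-subset, and mass $\epsilon_n\to0$ uniformly over the other observations. By (3.2), this scheme is consistent if and only if $\epsilon_n=o\{(m/n)^{2/\alpha-1}\}$.

## 5. Examples

### 5.1. Example 1 (the Bayesian *m* out of *n* bootstrap)

Let $W$ be Dirichlet$(m/n,\ldots,m/n)$. The extra constant $\lambda$ of Ishwaran et al. (2009) is absorbed into $m$. Put

$$\vartheta=\arctan\{(2p-1)\tan(\pi\alpha/2)\},\qquad b_\pm=\alpha/2\pm\vartheta/\pi\in[\alpha-1,1].$$

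Let $e(b)$ equal $0$, $1/2$ or $1$ according as $b<1/2$, $b=1/2$ or $b>1/2$. Write $\operatorname{erfc}(x)=2\pi^{-1/2}\int_x^\infty e^{-t^2}dt$.

**Theorem 5.1.** *Assume (3.1) and $m\to\infty$. Then these weights are not consistent at $F$ for the statistic (2.1). If also $m/n\to0$, the conditional law of $T^*$ converges weakly, in probability, to that of a variable $T_\Gamma$ with*

$$ET_\Gamma^2=\frac\alpha{2\cos^2\vartheta}\le\frac\alpha2\,ET^2.\tag{5.1}$$

*For $x>0$, with $b=b_\pm$ respectively,*

$$P(\pm T_\Gamma>x)=\frac{e(b)}\alpha\operatorname{erfc}\Big(x\cos\frac{\pi(2b-1)}{2\alpha}\Big)+\frac1\pi\int_0^\infty\frac{\operatorname{erfc}(x\cosh t)\,\sin2\pi b}{\cosh2\alpha t+\cos2\pi b}\,dt.\tag{5.2}$$

**Proof.** We have $E(1/M)\le1/n+1/m$, so $M\xrightarrow{P}\infty$. If $m/n$ stays away from zero along a subsequence, then $n/M$ is bounded in probability there, and (3.3) fails.

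Now let $m/n\to0$. Write $W_i=G_i/\sum G_j$, with independent Gamma$(m/n)$ variables $G_i$. Let $g$ be continuous with $|g(z)|\le C(z^\delta+z^2)$ for some $\delta>0$. Then

$$m^{-1}\sum_ig(G_i)\xrightarrow{P}\int_0^\infty g(z)z^{-1}e^{-z}dz,$$

because the mean converges and the variance is $O(1/m)$. It follows that $M/m\to1$, that the common ratio $u_i/G_i$ tends to one, and that $\rho_n\to e^{-u}du$, all in probability. By (4.3), for $\delta\le1$,

$$\lambda_n[0,\delta]\le2\delta^{1/4}M^{-1}\sum_iu_i^{1/4}=\delta^{1/4}O_P(1).$$

So $\lambda_n$ puts no mass at zero in the limit, and $A=B=\Gamma(\gamma)>1$. Again (3.3) fails.

Lemma 4.1(c), averaged over profiles as before, gives the limit $T_\Gamma=T_q$ with $q=\mathrm{Gamma}(\gamma)$. Here $Ev^2=\gamma$ and $Ev=\Gamma(\gamma+1/2)/\Gamma(\gamma)$. Formula (4.7), the reflection formula and $(Ev)^2\le\gamma$ give (5.1). Formula (5.2) is proved in the Appendix. □

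For non-negative data we have $p=1$ and $b_-=1$. The left half of the limit law is then exactly Gaussian in shape:

$$P(T_\Gamma<-x)=\alpha^{-1}\operatorname{erfc}\{x\cos(\pi/(2\alpha))\}.$$

If also $\alpha=3/2$, the whole law is a two-piece normal, with density

$$\frac2{3\sqrt\pi}\big(e^{-x^2/4}1_{x<0}+e^{-x^2}1_{x\ge0}\big).$$

Its second moment is $1.5$, whereas $ET^2\approx2.37$.

By (5.1), $P(|T|>x)>P(|T_\Gamma|>x)$ on some interval of positive $x$. The second function is analytic and non-constant on $(0,\infty)$ by (5.2), so it is strictly decreasing and the bootstrap quantiles converge. Symmetric bootstrap-$t$ intervals therefore undercover asymptotically over a range of nominal levels.

No constant factor repairs the error. Suppose that $zT_\Gamma$ has the law of $T$ for some $z>0$. Differentiating (4.1) once and integrating against $r^{-1/2}dr$ gives $ET_q=Ev\cdot ET$, with $ET\ne0$ if $p\ne1/2$. In that case $zEv=1$, and (4.7) forces $\operatorname{Var}v=0$. If $p=1/2$, then $T_q=\sum\Delta_jv_j\sqrt{Q_j}$, and matching second and fourth moments forces $Ev^4=(Ev^2)^2$. Both conclusions are false when $v^2$ is a gamma variable.

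### 5.2. Example 2 (two tail indices)

Let $(X_i,Y_i)$ be i.i.d. and centered. Assume that the coordinates satisfy (3.1) with indices $\alpha_1\ne\alpha_2$ and norming constants $a_t$ and $a_t'$, and that

$$tP\{(X_1/a_t,Y_1/a_t')\in\cdot\}\xrightarrow{v}\nu .$$

The normalized sums converge to a centered infinitely divisible vector $\mathscr S$ with Lévy measure $\nu$ and no Gaussian part (Resnick and Greenwood, 1979). Its coordinates are independent exactly when $\nu$ is carried by the axes.

Ishwaran et al. (2009) discuss this setting after transforming the margins to a common index. Here the weights are applied to the observations themselves.

**Theorem 5.2.** *Suppose that $M\to\infty$, $M/n\to0$ and $\rho_n\to\rho$ in probability, where $\rho$ is non-random and $\rho\{0\}=0$. Constants $c_1,c_2>0$ for which the conditional law of*

$$\Big(\frac{M(\bar X_W-\bar X)}{c_1a_M},\ \frac{M(\bar Y_W-\bar Y)}{c_2a_M'}\Big)$$

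*converges in probability to that of $\mathscr S$ exist if and only if $\rho$ is a point mass or the coordinates of $\mathscr S$ are independent.*

**Proof.** First take $c_1=c_2=1$, and let $\Psi$ be the characteristic exponent of $\mathscr S$. As in Lemma 4.1, the sample means are negligible, and so are the terms with $u_i\le\delta$ or $u_i>R$ as $\delta\to0$ and $R\to\infty$. Each remaining term contributes $M^{-1}\{\Psi(u_is)+o(1)\}$ to the exponent, uniformly in $i$.

The limit therefore has exponent $\int\Psi(us)u^{-1}\rho(du)$ and Lévy measure $\int\nu(\cdot/u)u^{-1}\rho(du)$. The U-statistic bound in Lemma 4.1(c) makes the convergence conditional.

Let $U\sim\rho$. The margins are correct exactly when $c_j^{\alpha_j}=EU^{\alpha_j-1}$. These constants give the correct joint law if $\nu$ is carried by the axes. They also do so if $\rho$ is a point mass, since the map $(x,y)\mapsto(z^{1/\alpha_1}x,z^{1/\alpha_2}y)$ sends $\nu$ to $z\nu$.

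For the converse, this scaling property gives a finite measure $\chi$ on $[0,1]$ such that

$$\ell(s,t):=\nu\{s|x|^{\alpha_1}>1,\ t|y|^{\alpha_2}>1\}=\int\min\{s\theta,t(1-\theta)\}\,\chi(d\theta).$$

The corresponding function for the rescaled bootstrap limit is

$$\ell^*(s,t)=E\,\ell(sU_1,tU_2),\qquad U_j=U^{\alpha_j-1}/EU^{\alpha_j-1}.$$

For $a,b>0$ we have $E\min(aU_1,bU_2)\le\min(a,b)$. If $U$ is not constant, then $P(U_1\ne U_2)>0$. The inequality is then strict for $a=b$, and hence for $a/b$ near one.

If the coordinates of $\mathscr S$ are dependent, the support of $\chi$ contains some $\theta_0\in(0,1)$. It follows that $\ell^*(1-\theta_0,\theta_0)<\ell(1-\theta_0,\theta_0)$, so the two laws differ. □

The proof shows that $\ell^*\le\ell$, so unequal weights can only weaken this measure of tail dependence. For Dirichlet weights with $m\to\infty$ and $m=o(n)$, the law $\rho$ is exponential. That bootstrap can therefore be rescaled to the correct limit exactly when the limiting coordinates are independent.

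## 6. Concluding notes

Theorem 3.1 concerns the statistic (2.1). It does not contradict the results of Ishwaran et al. (2009) for the rescaled mean or for their modified studentization. Those statistics see the weights through the products $W_iX_i$, whose limiting point process differs from the original one only in scale. In (2.1) the numerator involves $W_iX_i$ and the denominator involves $\sqrt{W_i}X_i$. One change of scale corrects both only when the relevant weights are equal.

We have not treated $\alpha\le1$, signed weights, or weights that depend on the data. We have also studied only consistent estimation of the sampling law. A test can have the correct level without this property, as sign randomization does for symmetric data.

## Appendix A. Proof of formula (5.2)

Transforms of quadratic functions are a known tool for the mean and variance of a Dirichlet process; see Cifarelli and Melilli (2000) and Dolera and Favaro (2026). The integration over scale below follows the approach of Logan et al. (1973).

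We have $T_\Gamma=N/\sqrt D$, where $(N,D)$ now denotes the limit in Lemma 4.1 with $Aq(du)=u^{\gamma-1}e^{-u}du$. The homogeneity of $K$ and Frullani's integral give

$$-\log Ee^{isN-rD}=\int_0^\infty K(su,ru)\frac{e^{-u}}u\,du=\int\{\log(1-isx+rx^2)+isx\}\,\mu(dx).$$

Take $s=2t\sinh\omega$ and $r=t^2$, with $t>0$ and $\omega$ real. Then

$$1-isx+rx^2=(1-ite^\omega x)(1+ite^{-\omega}x).$$

Both factors have positive real part, so their principal logarithms add. Use the identity

$$\int_0^\infty\{\log(1+zx)-zx\}\,\alpha x^{-\alpha-1}dx=\frac{\pi z^\alpha}{\sin\pi\alpha},\qquad \operatorname{Re}z\ge0.$$

It shows that, for a constant $C>0$,

$$E\exp(2itN\sinh\omega-t^2D)=\exp\{-Ct^\alpha\cosh(\alpha\omega-i\vartheta)\}.$$

Subtract the value at $\omega=0$ and integrate against $dt/t$. Fubini's theorem applies because $E|T_\Gamma|<\infty$. With

$$h(y)=\int_0^\infty(e^{2iyt}-1)e^{-t^2}\frac{dt}t,$$

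we obtain, for real $y$,

$$Eh(yT_\Gamma)=-\frac1\alpha\log\frac{\cos\{\alpha\arcsin(iy)+\vartheta\}}{\cos\vartheta}.\tag{A.1}$$

To invert this, consider

$$g(z)=\frac1\alpha\frac d{dz}\log\cos(\alpha\arcsin z+\vartheta)=-\frac{\tan(\alpha\arcsin z+\vartheta)}{\sqrt{1-z^2}}.$$

This function is meromorphic off the cuts $(-\infty,-1]$ and $[1,\infty)$, and is $O(1/|z|)$ at infinity. The real part of $\alpha\arcsin z+\vartheta$ ranges over $(-\pi b_-,\pi b_+)\subset(-\pi,\pi)$.

Put $\tau_b=\cos\{\pi(2b-1)/(2\alpha)\}>0$. Off the cuts, $g$ has a pole at $\pm\tau_{b_\pm}$ exactly when $b_\pm>1/2$. Its residue there is $1/\alpha$, and there are no other poles. If $b_\pm=1/2$, the point $\pm1$ is a simple pole with residue $1/(2\alpha)$. Otherwise $g(z)=O(|z\mp1|^{-1/2})$ there.

On the upper side of the right cut, $\arcsin(\cosh t+i0)=\pi/2+it$, so

$$\operatorname{Im}g(\cosh t+i0)=-\frac{\sin2\pi b_+}{(\cosh2\alpha t+\cos2\pi b_+)\sinh t}.$$

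The left cut is handled by replacing $(z,\vartheta)$ with $(-z,-\vartheta)$.

Let $\Lambda_b$ be the finite signed measure with an atom of mass $e(b)/\alpha$ at $\tau_b$, plus the image under $t\mapsto\cosh t$ of

$$\frac{\sin2\pi b}{\pi(\cosh2\alpha t+\cos2\pi b)}\,dt,\qquad t>0.$$

Cauchy's formula gives

$$g(z)=\int\frac{\Lambda_{b_+}(d\tau)}{z-\tau}+\int\frac{\Lambda_{b_-}(d\tau)}{z+\tau}.$$

Integrating from $0$ to $iy$ and using (A.1),

$$Eh(yT_\Gamma)=-\int\log(1-iy/\tau)\,\Lambda_{b_+}(d\tau)-\int\log(1+iy/\tau)\,\Lambda_{b_-}(d\tau).\tag{A.2}$$

Let $Y\ge0$ have $P(Y>x)=\operatorname{erfc}(x)$. For $|y|<1$, the duplication formula gives

$$Eh(yY)=\sum_{j\ge1}\frac{(2iy)^j}{j!}\,\frac{\Gamma(j/2)\Gamma((j+1)/2)}{2\sqrt\pi}=-\log(1-iy).$$

The first and last expressions are analytic for $|\operatorname{Im}y|<1$, so they agree for all real $y$. By (A.2), the law of $T_\Gamma$ has the same $h$-transform as

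$$\int\mathscr L(Y/\tau)\,\Lambda_{b_+}(d\tau)+\int\mathscr L(-Y/\tau)\,\Lambda_{b_-}(d\tau).$$

Finally, consider a finite signed measure with finite first absolute moment and Fourier transform $\phi$. Its $h$-transform at $y>0$ is the Laplace transform, at $y^{-2}$, of $t\mapsto\{\phi(2\sqrt t)-\phi(0)\}/(2t)$. It therefore determines the measure away from the origin. The two measures above thus agree on $\mathbb R\setminus\{0\}$, which is (5.2). □
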